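\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\I}{\mathbf 1}
\newcommand{\G}{\Gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\sE}{\mathsf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\QP}{Q^{\mathrm{PPT},\leftrightarrow}}
\newcommand{\EC}{E_C^{\mathrm{PPT}}}
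\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{The Exact PPT-Assisted Capacity and Entanglement Cost\\ of Bipartite Unitary Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the PPT-assisted quantum capacity of every finite-dimensional bidirectional channel that is a unitary or an isometry. It equals the entanglement cost of simulating parallel uses of the channel by PPT operations, and both tasks have the strong converse property. The common value is single-letter: it is a derivative along the complex interpolation scale between the operator norm and the Haagerup norm. For a unitary of local dimension $d$, a semidefinite program of size polynomial in $d$ and $1/\ve$ gives it to within $\ve$. As applications, we show that the Ising interaction has PPT-assisted entangling rate exactly $\pi/(2\ln2)\approx2.266$, between its LOCC-assisted rate $1.912$ and the geometric R\'enyi bound $2.885$. We also exhibit gates whose capacity is bounded under LOCC assistance and of order $\log d$ under PPT assistance.
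\end{abstract}

\tableofcontents

\section{Introduction}

A physical interaction between two laboratories is a \emph{bidirectional channel}: each party supplies an input and receives an output. The basic example is a bipartite unitary gate~\cite{BHLS}. Two numbers measure its strength. The \emph{capacity} is the rate at which the gate can produce ebits, or equivalently send qubits by teleportation. The \emph{entanglement cost} is the rate at which ebits must be spent to implement it. For a pure state the two analogous numbers agree and equal the entropy of entanglement~\cite{BBPS}. It is natural to ask for the counterpart of this theorem for gates.

Both numbers depend on which operations are free. Local operations and classical communication (LOCC) are hard to analyze, and the standard relaxation is the class of PPT channels~\cite{Rains}. Fang and Fawzi~\cite{FF} used the geometric R\'enyi divergence to bound the PPT-assisted capacity of bidirectional channels, sharpening the max-Rains bound of~\cite{BDW}. They asked that a capacity bound be
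\begin{itemize}
\item \textbf{single-letter}, so that no tensor power of the channel appears;
\item \textbf{computable}, preferably by a semidefinite program (SDP);
\item \textbf{general}, with no symmetry assumption;
\item a \textbf{strong converse}, so that the fidelity vanishes at higher rates.
\end{itemize}
Their work leaves open whether a bound of this kind can also be \emph{tight}. This cannot be taken for granted: the unassisted quantum capacity of a noisy channel was recently shown to be uncomputable~\cite{Xiao}. Unitary gates are also a case where the geometric bound gains nothing, since it collapses to the max-Rains bound.

\subsection{Main contributions}

We find a bound that has these properties on the whole class of bipartite unitaries, and we prove that it is achievable.

\paragraph{Haagerup entanglement}
The Haagerup norm of a bipartite operator is
\begin{equation}\label{eq:h}
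\|K\|_h\equiv\min\Big\{\Big\|\sum\nolimits_i a_i^\dagger a_i\Big\|_\infty^{1/2}\Big\|\sum\nolimits_i b_i^\dagger b_i\Big\|_\infty^{1/2}\ \Big|\ K=\sum\nolimits_i a_i\ox b_i\Big\}.
\end{equation}
Let $\|\cdot\|_{[\theta]}$ be the complex interpolation norm between $\|\cdot\|_\infty$ at $\theta=0$ and $\|\cdot\|_h$ at $\theta=1$. For a bipartite isometry $U$ we set
\[
E_h(U)\equiv\lim_{\theta\downarrow0}\frac2\theta\log\|U\|_{[\theta]} .
\]
This is an optimization over analytic functions of one variable whose values act on one copy of the system, with no ancilla. It is additive. For unitaries it is approximated by SDPs of polynomial size (Theorem~\ref{thm:prop}).

\paragraph{Applications in channel capacities}
Our main result is that every finite-dimensional bipartite isometry satisfies
\[
\QP(U)=\EC(U)=E_h(U)
\]
(Theorems~\ref{thm:cap} and~\ref{thm:cost}). The capacity is the one bounded in~\cite{BDW,FF}, in which uses of the gate alternate with PPT channels. The cost refers to parallel uses and vanishing diamond-norm error. Thus one number governs the PPT conversion of gates into one another (Corollary~\ref{cor:rev}). For mixed states, in contrast, PPT manipulation is irreversible~\cite{WD}.

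\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Gate & LOCC capacity & PPT capacity and cost & Bound of~\cite{BDW,FF}\\
\midrule
$e^{i\phi\sigma_z\ox\sigma_z}$, per unit $\phi$ as $\phi\downarrow0$ & $1.912$~\cite{CLVV} & $\pi/(2\ln2)\approx2.266$ & $2/\ln2\approx2.885$\\
Projective plane of order $p$ & $<8$ & $\ge\log p$ & $\ge\log p$\\
\bottomrule
\end{tabular}
\caption{The examples of Section~\ref{sec:ex}, in ebits.}
\end{table}

The main difficulty is achievability. The second example shows that the optimal LOCC protocols, which use pure entangled inputs, can be far from optimal under PPT assistance. Our protocol is built on mixed states that hide a nonlocal projection in a shield system (Proposition~\ref{prop:hide}). Their construction reduces to an identity among three $2\times2$ matrices over $\mathbb F_7$.

\section{Preliminaries}

All systems are finite-dimensional, and $\log$ is in base two. A bipartite system is divided between Alice and Bob, and $O^\G$ is the transpose of $O$ on all of Bob's systems. For a linear map $\cN$ we put $\cN^\G(O)\equiv\cN(O^\G)^\G$. We write $\Ad_K(O)\equiv KOK^\dagger$ and $|K|\equiv(K^\dagger K)^{1/2}$, and we omit identities on spectator systems. A vector and its rank-one operator share a symbol when no confusion can arise. The maximally entangled state of Schmidt rank $k$ is $\Phi_k$.

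For a bipartite vector $\xi$, let $\|\xi\|_{(p)}$ be the $\ell_p$ norm of its Schmidt coefficients. These are Schatten norms, so they obey H\"older duality and are multiplicative under tensor products. They also satisfy
\begin{equation}\label{eq:schmidt}
\|(a\ox b)\xi\|_{(p)}\le\|a\|_\infty\|b\|_\infty\|\xi\|_{(p)},\qquad \big\|\proj\xi^\G\big\|_p=\|\xi\|_{(p)}^2 .
\end{equation}

Throughout, $U:A_1B_1\to A_2B_2$ is an isometry, and $d\ge2$ bounds the four local dimensions. An operator $Z:A_2B_2\to A_1B_1$ defines the functional $K\mapsto\tr ZK$. A star denotes the dual norm for this pairing. In particular, the dual of $\|\cdot\|_\infty$ is $\|\cdot\|_1$.

\subsubsection*{PPT protocols}

A bipartite channel $\Lambda$ is \emph{PPT} if $\Lambda^\G$ is completely positive (CP). This class contains LOCC and is closed under composition and tensor products. A \emph{PPT protocol with $n$ uses of $U$} is a composition
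\[
\Lambda_n\circ\Ad_U\circ\Lambda_{n-1}\circ\cdots\circ\Ad_U\circ\Lambda_0 ,
\]
where the $\Lambda_i$ are PPT channels with local memories of any finite size.

The capacity $\QP(U)$ is the supremum of the rates $R$ for which such protocols, given no input, produce $\lfloor nR\rfloor$ ebits with fidelity tending to one. Restricting the $\Lambda_i$ to LOCC defines $Q^{\leftrightarrow}(U)$.

The cost $\EC(U)$ is the infimum of the rates $R$ for which there are PPT channels $\Lambda$ such that $\Lambda(\,\cdot\,\ox\Phi_2^{\ox\lfloor nR\rfloor})$ simulates $\Ad_U^{\ox n}$ with error tending to zero. The error is half the diamond-norm distance.

\section{Haagerup entanglement}

\subsection{Definitions and key properties}

Call a function \emph{admissible} if it is bounded and continuous on the strip $0\le\re z\le1$ and analytic inside.

\begin{definition}
For $0<\theta<1$ and $K:A_1B_1\to A_2B_2$, let
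\[
\|K\|_{[\theta]}\equiv\inf\Big\{\sup_{t\in\mathbb R}\max\big(\|G(it)\|_\infty,\|G(1+it)\|_h\big)\ \Big|\ G\text{ admissible},\ G(\theta)=K\Big\}.
\]
Put $E_{h,\theta}(U)\equiv\frac2\theta\log\|U\|_{[\theta]}$. The \emph{Haagerup entanglement} of $U$ is $E_h(U)\equiv\inf_\theta E_{h,\theta}(U)$.
\end{definition}

We recall that the bound of~\cite{FF} is, for $\alpha\in(1,2]$,
\[
\widehat R^{\rm bi}_{\alpha,\Theta}(U)=\min\big\{\widehat D_\alpha(\Ad_U\|\cM)\ \big|\ \cM\text{ CP},\ \|\cM^\G\|_\diamond\le1\big\},
\]
where $\widehat D_\alpha$ is the geometric R\'enyi channel divergence. Replacing it by $D_{\max}$ gives the max-Rains bound $R^{\rm bi}_{\max}$.

\begin{theorem}[Main technical results]\label{thm:prop}
The following hold for every bipartite isometry $U$.
\begin{enumerate}
\item (Comparison) $E_{h,\theta}(U)$ is nondecreasing in $\theta$, and
\[
0\le E_h(U)\le E_{h,\theta}(U)\le2\log\|U\|_h=\widehat R^{\rm bi}_{\alpha,\Theta}(U)=R^{\rm bi}_{\max}(U).
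\]
\item (Additivity) $E_{h,\theta}$ and $E_h$ are additive under tensor products.
\item (Equipartition) Let
\begin{align}
f_n(R)&\equiv\max\big\{|\tr ZU^{\ox n}|\ \big|\ \|Z\|_1\le1,\ \|Z\|_h^*\le2^{-nR/2}\big\}\label{eq:fmax}\\
&=\min_K\big\{\|U^{\ox n}-K\|_\infty+2^{-nR/2}\|K\|_h\big\}.\label{eq:fmin}
\end{align}
Then $f_n(R)\to0$ exponentially if $R>E_h(U)$, and $f_n(R)\to1$ if $R<E_h(U)$.
\item (Semidefinite approximation) If $U$ is unitary and $0<\ve<1$, then $E_h(U)$ is determined to within $\ve$ by the value of an explicit SDP of size polynomial in $d$ and $1/\ve$.
\end{enumerate}
\end{theorem}

\begin{remark}
If the inputs are trivial, $U$ is a pure state. The endpoint norms are then $\|\cdot\|_{(2)}$ and $\|\cdot\|_{(1)}$, and they interpolate to $\|\cdot\|_{(2/(1+\theta))}$. So $E_{h,\theta}$ is the R\'enyi entropy of entanglement of order $1/(1+\theta)$, and $E_h$ is the entropy of entanglement.
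\end{remark}

\begin{remark}
For diagonal gates, $\|\cdot\|_h$ is the $\gamma_2$ norm used in communication complexity~\cite{LS}, and~\eqref{eq:fmax} is a form of generalized discrepancy. Interpolation between such norms is studied in~\cite{Pisier}. Our proof of Item 3 plays a weak estimate below the threshold against a strong one just above it, a strategy due to Hayashi and Yamasaki~\cite{HY}. For channel divergences, analogues of Items 3 and 4 were obtained recently in~\cite{WY,SS,XF}.
\end{remark}

\subsection{Detailed proofs}

We use the standard facts in Lemmas~\ref{lem:interp} and~\ref{lem:haag} of Appendix~\ref{app}. They give in particular
\begin{equation}\label{eq:holder}
\|K\|_{[\theta]}\le\|K\|_\infty^{1-\theta}\|K\|_h^\theta\le d^\theta\|K\|_\infty,\qquad
|\tr ZK|\le\|K\|_{[\theta]}\,\|Z\|_1^{1-\theta}(\|Z\|_h^*)^\theta .
\end{equation}

\begin{proof}[Proof of Item 1]
Let $\theta'<\theta$, and let $Z(z)$ be admissible with $\|Z(it)\|_1\le1$ and $\|Z(1+it)\|_h^*\le1$. The function $\tr Z(z)U$ is bounded by $1$ on $\re z=0$ and by $\|U\|_{[\theta]}$ on $\re z=\theta$. The three-lines theorem and duality give $\|U\|_{[\theta']}\le\|U\|_{[\theta]}^{\theta'/\theta}$, which is the monotonicity.

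For a product unit vector $X$, the operator $Z=\proj XU^\dagger$ has $\tr ZU=\|Z\|_1=1$ and $\|Z\|_h^*\le1$. So $\|U\|_{[\theta]}\ge1$ by~\eqref{eq:holder}. The same equation gives $E_{h,\theta}(U)\le2\log\|U\|_h$.

The Choi matrix $J$ of $\Ad_U$ has rank one. If $\lambda$ is least with $J\le\lambda J_\cM$, then
\[
J_\cM^{1/2}\big(J_\cM^{-1/2}JJ_\cM^{-1/2}\big)^\alpha J_\cM^{1/2}=\lambda^{\alpha-1}J .
\]
The closed form of $\widehat D_\alpha$ in~\cite{FF} is $\frac1{\alpha-1}$ times the logarithm of the norm of the output partial trace of this operator. Hence $\widehat D_\alpha=\log\lambda=D_{\max}$.

By Lemma~\ref{lem:haag}(b), $\cM=\Ad_U/\|U\|_h^2$ is feasible. Conversely, let $\cM$ be feasible and $\|Z\|_h^*\le1$, and take $X,Y$ from Lemma~\ref{lem:haag}(c). Then
\[
|\tr ZU|^2\le\lambda\bra Y\cM(X)\ket Y\le\lambda\|Y\|_{(\infty)}^2\|\cM(X)^\G\|_1\le\lambda .
\]
So the least feasible $\lambda$ is $\|U\|_h^2$.
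\end{proof}

\begin{proof}[Proof of Item 2]
The norms $\|\cdot\|_\infty$, $\|\cdot\|_h$ and their duals are submultiplicative under tensor products (Lemma~\ref{lem:haag}(a),(c)). Tensoring admissible functions shows the same for $\|\cdot\|_{[\theta]}$ and for its dual. Tensoring optimal dual elements then gives the reverse inequality for $\|\cdot\|_{[\theta]}$. Finally let $\theta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Item 3]
Equation~\eqref{eq:fmin} is the duality between an infimal convolution of norms and the maximum of their duals. By~\eqref{eq:holder} and Item 2,
\[
f_n(R)\le2^{-n\theta(R-E_{h,\theta}(U))/2},
\]
which proves the first claim.

Now let $R<E\equiv E_h(U)$, and suppose $f_n(R)\le c<1$ along a subsequence. Fix $R'>E$. By~\eqref{eq:fmin} there are $K_1,K_2$ with
\[
\|U^{\ox n}-K_1\|_\infty\le c,\quad\|K_1\|_h\le2^{nR/2},\qquad
\|U^{\ox n}-K_2\|_\infty\le\ve_n\to0,\quad\|K_2\|_h\le2^{nR'/2}.
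\]
Fix $\lambda>0$ and put $\theta=2\lambda/n$. Write $U^{\ox n}=K_1+(K_2-K_1)+(U^{\ox n}-K_2)$ and apply~\eqref{eq:holder} to each term:
\[
2^{\lambda E}\le\|U^{\ox n}\|_{[\theta]}\le2\cdot2^{\lambda R}+(c+\ve_n)^{1-\theta}\,2^\theta\,2^{\lambda R'}+\ve_nd^{2\lambda}.
\]
Let $n\to\infty$ and then $R'\downarrow E$. We obtain $(1-c)2^{\lambda E}\le2\cdot2^{\lambda R}$, which fails for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Item 4]
\emph{Step One: convergence in $\theta$.} We show that
\begin{equation}\label{eq:rate}
E_{h,\theta}(U)\le E_h(U)+O(\theta\log^2d)\qquad\text{for }\theta\le1/(2\log d).
\end{equation}
Let $\theta'<\theta$ and $y>\|U\|_{[\theta']}$. Choose an admissible $G$ with $G(\theta')=U/y$ and boundary norms at most one. By Lemma~\ref{lem:haag}(a) and the three-lines theorem, $\|G(z)\|_\infty\le d^{\re z}$. Thus
\[
F(z)\equiv\I-d^{-z}U^\dagger G(z)
\]
has positive semidefinite Hermitian part, and $F(\theta')=a\I$ with $a=1-d^{-\theta'}/y>0$. It follows that $C=(F-a)(F+a)^{-1}$ is an analytic contraction that vanishes at $\theta'$.

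The map $\tau(z)=\tan(\pi z/2)$ sends the strip conformally onto the right half-plane. The Schwarz lemma gives
\[
\|C(\theta)\|_\infty\le\frac{\tau(\theta)-\tau(\theta')}{\tau(\theta)+\tau(\theta')},\qquad\text{so}\qquad
\|F(\theta)\|_\infty\le a\,\frac{\tau(\theta)}{\tau(\theta')}.
\]
Since $U$ is unitary, $U=d^{-\theta}G(\theta)+UF(\theta)$. Let $y\downarrow\|U\|_{[\theta']}$ and then $\theta'\downarrow0$. With $\gamma=\frac{\ln2}2E_h(U)\in[0,\ln d]$, we get
\[
\|U\|_{[\theta]}\le d^{-\theta}+d^\theta\,\tfrac2\pi\tau(\theta)\,(\gamma+\ln d)=1+\theta\gamma+O(\theta^2\ln^2d).
\]
This proves~\eqref{eq:rate}.

\emph{Step Two: discretization.} Map the strip conformally onto the unit disc so that $\theta$ goes to $0$ and the line $\re z=1$ goes to the arc $\{e^{i\pi t}:|t|<\theta\}$. Choose integers $N$ and $M\ge2\pi N$, and $0<\delta\le\theta/2$, with $M\theta$ and $M\delta$ integers. Let $y^*$ be the least $y$ for which some $G(t)=U+\sum_{k=1}^NG_ke^{i\pi kt}$ satisfies, at all $t\in[-1,1]\cap\frac1M\mathbb Z$,
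\begin{equation}\label{eq:sdp}
\|G(t)\|_h\le y\ \text{ if }|t|\le\theta-\delta,\qquad
\|G(t)\|_\infty\le y\ \text{ if }|t|\ge\theta+\delta,\qquad
\|G(t)\|_\infty\le dy .
\end{equation}
This is an SDP by Lemma~\ref{lem:haag}(d).

Take a function from the definition of $\|U\|_{[\theta]}$, with boundary norms at most $c$, and move it to the disc. Both of its norms are at most $dc$ on the circle. Its Fej\'er mean of degree $N$ has constant term $U$. The Fej\'er kernel has mass at most $1/(N\delta)$ outside $|t|<\delta$. Therefore
\[
y^*\le\Big(1+\frac d{N\delta}\Big)\|U\|_{[\theta]}.
\]

Conversely, let $(G,y)$ be feasible. Bernstein's inequality $\sup\|G'\|_\infty\le\pi N\sup\|G\|_\infty$ gives $\sup\|G\|_\infty\le2dy$. It also shows that the first two bounds in~\eqref{eq:sdp} hold between grid points up to a factor $1+2\pi Nd^2/M$. The rest of the circle has normalized measure $2\delta$, and there both norms are at most $2d^2y$. Lemma~\ref{lem:interp}(c) yields
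\[
\|U\|_{[\theta]}\le\Big(1+\frac{2\pi Nd^2}M\Big)(2d^2)^{2\delta}\,y^* .
\]

Together with~\eqref{eq:rate}, these bounds give $|\frac2\theta\log y^*-E_h(U)|\le\ve$ for suitable parameters of order
\[
\theta\sim\frac\ve{\log^2d},\qquad\delta\sim\frac{\ve\theta}{\log d},\qquad N\sim\frac d{\ve\theta\delta},\qquad M\sim\frac{Nd^2}{\ve\theta}.\qedhere
\]
\end{proof}

\section{Quantum communication}

\subsection{Backgrounds}

Bennett, Harrow, Leung and Smolin~\cite{BHLS} proved that $Q^\leftrightarrow(U)$ is the largest increase in entropy of entanglement that one use of a unitary $U$ can cause. The supremum runs over pure inputs with ancillas of unbounded size. B\"auml, Das and Wilde~\cite{BDW} showed that $R_{\max}^{\rm bi}$ is a strong converse bound for $\QP$, and~\cite{FF} refined this for noisy channels. The zero-error PPT cost of bipartite channels was studied in~\cite{GS,BDWW}. Very recently, the logarithmic negativity that a unitary can generate was given an exact SDP formula~\cite{Neg}. We know of no earlier formula for the PPT-assisted capacity or the vanishing-error PPT cost of a general gate.

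\subsection{Summary of results}

Section~\ref{sec:cap} proves $\QP=E_h$. The converse is a three-lines argument, a familiar tool for entropic inequalities~\cite{Beigi}.\footnote{We also recall a recent use of the three-lines theorem by L.~Lami to bound the PPT distillable entanglement of states, but were unable to check that source.} The direct part turns any operator $Z$ in~\eqref{eq:fmax} into a protocol that borrows ebits and returns more of them.

Section~\ref{sec:cost} turns the operator $K$ in~\eqref{eq:fmin} into a simulation of the gate. The duality between~\eqref{eq:fmax} and~\eqref{eq:fmin} is therefore the reason that capacity and cost agree. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the two constructions behind the direct part.

\subsection{PPT-assisted quantum capacity}\label{sec:cap}

\begin{theorem}[Main result 1]\label{thm:cap}
For every bipartite isometry $U$,
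\[
\QP(U)=E_h(U).
\]
Moreover, a PPT protocol with $n$ uses of $U$ and no input produces $\Phi_k$ with fidelity at most $2^{-\theta(\log k-nE_{h,\theta}(U))}$, for every $\theta\in(0,1)$. In particular, the fidelity decays exponentially at all rates above $E_h(U)$.
\end{theorem}

One inequality will give all our converse statements.

\begin{proposition}[Meta-converse]\label{prop:conv}
Let $\cN$ be a bipartite channel implemented by a PPT protocol with $n$ uses of $U$, and let $N_j$ be its Kraus operators. If $\|Z\|_1\le1$, then
\[
t_Z(\cN)\equiv\sum_j|\tr ZN_j|^2\le\|U\|_{[\theta]}^{2n}\,(\|Z\|_h^*)^{2\theta}.
\]
\end{proposition}

\begin{proof}
Let $G$ be admissible with $G(\theta)=U$ and boundary norms at most $c$. Replacing each use of $U$ by $G(z)$ gives a CP map $\cN_z$. Its Kraus operators $N_j(z)$ are products of $G(z)$ with fixed Kraus operators of the $\Lambda_i$. So the vector $v(z)=(\tr ZN_j(z))_j$ is admissible, and $\|v(z)\|^2=t_Z(\cN_z)$.

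The singular value decomposition gives vectors $\xi,\eta$ of norm at most one with $\tr ZK=\bra\eta K\ket\xi$ for all $K$. Hence
\begin{equation}\label{eq:test}
t_Z(\cN_z)=\bra\eta\cN_z(\xi)\ket\eta ,
\end{equation}
and this is at most $c^{2n}$ on $\re z=0$.

On $\re z=1$ we use the vectors $X,Y$ of Lemma~\ref{lem:haag}(c) instead. Each $\Lambda_i^\G$ is a channel, so Lemma~\ref{lem:haag}(b) gives $\|\cN_z^\G\|_\diamond\le c^{2n}$. By~\eqref{eq:schmidt},
\[
t_Z(\cN_z)=\bra Y\cN_z(X)\ket Y\le\|Y\|_{(\infty)}^2\|\cN_z(X)^\G\|_1\le(\|Z\|_h^*)^2c^{2n}.
\]
The three-lines theorem for $v$ completes the proof.
\end{proof}

For the direct part, we first represent $Z$ by a product state followed by a projection on a bipartite ancilla.

\begin{proposition}[Flattening]\label{prop:flat}
Let $\|Z\|_1=1$, $s=\|Z\|_h^*$ and $\delta>0$. There are a bipartite ancilla $Q$, a unit vector $X\in A_1B_1Q$ that is a product between Alice and Bob, a projector $P$ on $Q$, and an isometry $\widetilde U:A_1B_1\to A_2B_2$ with the following properties. The number $q=\|PX\|^2$ is positive, and the vectors $\psi=PX/\sqrt q$ and $\eta=\widetilde U\psi$ satisfy
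\[
\|\eta\|_{(\infty)}^2\le2s^2q,\qquad\big|\bra\eta U\ket\psi-\tr ZU\big|\le\delta .
\]
\end{proposition}

If we could prepare $\psi$ from $\log(1/q)$ ebits, then we could apply $U$ and extract about $\log(1/(s^2q))$ ebits whenever the output agrees with $\eta$. The profit would be $2\log(1/s)$. In general $\psi$ is too entangled for this, because the nonlocal projection $P$ creates entanglement. The next proposition is the key step. It encodes the ancilla so that the projection costs only $\log(1/q)$, while the output is as easy to distill as before.

\begin{proposition}[Hidden projection]\label{prop:hide}
Let $X\in A_1B_1Q$ be a product unit vector, $P$ a projector on the bipartite system $Q$, $q=\|PX\|^2>0$ and $\psi=PX/\sqrt q$. There is an integer $m_0$ such that the following holds for every positive multiple $m$ of $m_0$ and every $\ve>0$. There are a system $S$ and an isometry $V$ from $\ran P\ox S$ into a bipartite system such that the map $\cV(O)\equiv V(O\ox\I_S)V^\dagger$ has these properties.
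\begin{enumerate}
\item For every bipartite system $C$ and every $\xi\in C\ox\ran P$,
\[
\big\|\cV(\proj\xi)^\G\big\|_\infty\le2\|\xi\|_{(\infty)}^2/m .
\]
\item For every integer $L\ge5m/q$, a PPT channel maps $\Phi_L$ to a state within trace distance $\ve$ of $\cV(\proj\psi)/|S|$.
\end{enumerate}
\end{proposition}

It matters that $m$ does not depend on $\ve$. Both propositions are proved in Section~\ref{sec:proofs}.

\begin{proposition}[One-use achievability]\label{prop:ach}
Suppose $U$ is not of the form $a\ox b$. For every $Z$ with $\|Z\|_1=1$,
\[
\QP(U)\ge2\log\frac1{\|Z\|_h^*}-2\big(1-|\tr ZU|^2\big)\log(d+1)-9 .
\]
\end{proposition}

\begin{proof}
Take the objects of Proposition~\ref{prop:flat} and apply Proposition~\ref{prop:hide} to them. Put $F=|\bra\eta U\ket\psi|^2$, and write
\[
U\psi=\bra\eta U\ket\psi\,\eta+\sqrt{1-F}\,\chi
\]
with a unit vector $\chi\perp\eta$. If $F=1$, omit the terms involving $\chi$ below. Both $\eta$ and $\chi$ lie in $A_2B_2\ox\ran P$. Since $U\psi=U\widetilde U^\dagger\eta$, Lemma~\ref{lem:haag}(a) gives
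\[
\|\chi\|_{(\infty)}^2\le\frac{(d+1)^2}{1-F}\|\eta\|_{(\infty)}^2 .
\]

\emph{One round.} Define
\[
\ell=\Big\lceil\log\frac{5m}q\Big\rceil,\qquad
k_1=\Big\lfloor\log\frac m{16s^2q}\Big\rfloor,\qquad
k_2=\Big\lfloor\log\frac{m(1-F)}{16(d+1)^2s^2q}\Big\rfloor ,
\]
with $m$ large enough that $k_1,k_2\ge0$. The operators $M_1=\cV(\proj\eta)$ and $M_2=\cV(\proj\chi)$ are mutually orthogonal projectors. By Item 1 of Proposition~\ref{prop:hide}, $\|M_j^\G\|_\infty\le2^{-k_j}/4$.

Alice and Bob spend $\ell$ ebits to prepare $\cV(\proj\psi)/|S|$, up to error $\ve$. They apply $U$, which commutes with $\cV$ because $\cV$ acts only on the ancilla. They then apply the PPT channel of Lemma~\ref{lem:ppt}(b). Up to error $\ve$, they obtain $k_1$ ebits with probability $F$ and $k_2$ ebits with probability $1-F$, and both know which case occurred. Using $-x\log x\le0.54$ and $\log80<6.33$, the mean gain satisfies
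\[
g\equiv Fk_1+(1-F)k_2-\ell\ge2\log\frac1s-2(1-F)\log(d+1)-9 .
\]

\emph{Many rounds.} We may assume $g>0$. Fix $\beta>0$. Since $U$ is not a product, its Choi vector is entangled. By entanglement concentration~\cite{BBPS}, $O(\beta T)$ uses of $U$ produce a pool of $\lceil\beta T\rceil+\ell$ ebits with error tending to zero as $T\to\infty$.

Now run $T$ rounds with $\ve=T^{-2}$, taking ebits from the pool and returning the output to it. The numbers $\ell,k_1,k_2,F$ do not depend on $\ve$. Up to total error $1/T$, the pool therefore performs a random walk with fixed, bounded, i.i.d.\ increments of mean $g$. By Kolmogorov's inequality, with probability tending to one all partial sums stay within $\beta T$ of their means. In that event the pool never falls below $\ell$, and it ends with at least $gT$ ebits. The rate is $g/(1+O(\beta))$. Let $\beta\to0$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
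For the converse, apply Proposition~\ref{prop:conv} with trivial input and $Z=\bra{\Phi_k}$. Then $t_Z$ is the fidelity, and $\|Z\|_h^*=k^{-1/2}$.

If $U$ is a product, then $\|U\|_h=1$ and $E_h(U)=0$. Otherwise let $R<E_h(U)$. Take an optimal $Z$ for $f_n=f_n(R)$ in~\eqref{eq:fmax}, and note that $f_n\le\|Z\|_1\le1$. Proposition~\ref{prop:ach}, applied to $U^{\ox n}$ and $Z/\|Z\|_1$, gives
\[
n\,\QP(U)\ge\QP(U^{\ox n})\ge nR+2\log f_n-2(1-f_n^2)\log(d^n+1)-9 .
\]
Since $f_n\to1$ by Theorem~\ref{thm:prop}, we conclude that $\QP(U)\ge R$.
\end{proof}

\subsection{Entanglement cost and reversibility}\label{sec:cost}

\begin{theorem}[Main result 2]\label{thm:cost}
For every bipartite isometry $U$,
\[
\EC(U)=E_h(U).
\]
At higher rates the simulation error can be made exponentially small. At lower rates it tends to one.
\end{theorem}

\begin{proof}
Let $R>E_h(U)$ and $\kappa=2^{nR}$. Take the minimizer in~\eqref{eq:fmin} and divide it by $1+f_n(R)$. For large $n$ this gives a contraction $K$ with $\|K-U^{\ox n}\|_\infty\le2f_n(R)$ and $\|K\|_h^2\le\kappa$.

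Let $\cR$ discard its input and prepare a fixed product state. Then
\[
\cN=\Ad_K+\cR-\cR\circ\Ad_K
\]
is a channel within $O(f_n(R))$ of $\Ad_U^{\ox n}$ in diamond norm. Lemma~\ref{lem:haag}(b) gives a product channel $\cL$ such that $\kappa\cL^\G\pm\Ad_K^\G$ is CP. Composing with $\cR^\G$ shows that $\kappa\cR^\G\pm(\cR\circ\Ad_K)^\G$ is CP. Hence
\[
\big(\kappa\cL+(\kappa+1)\cR\big)^\G\pm\cN^\G\quad\text{is CP}.
\]
By Lemma~\ref{lem:ppt}(a), $nR+O(1)$ ebits suffice to implement $\cN$.

Conversely, let $R<R'<E_h(U)$. Suppose $\cN$ uses $\lfloor nR\rfloor$ ebits and has error $\ve$. Take an optimal $Z$ for $f_n(R')$. Equation~\eqref{eq:test} gives $t_Z(\cN)\ge f_n(R')^2-\ve$. Regard an ebit as an isometry with trivial input, so that $\|\Phi_2\|_{[\theta]}^2\le2^\theta$. Proposition~\ref{prop:conv} then gives $t_Z(\cN)\le2^{-n\theta(R'-R)}$. Hence $\ve\to1$.
\end{proof}

\begin{corollary}[Reversibility]\label{cor:rev}
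Let $U,U'$ be bipartite isometries with $U'$ not a product. Consider PPT protocols with $n$ uses of $U$ that simulate $\lfloor rn\rfloor$ parallel uses of $U'$. The least error tends to zero if $r<E_h(U)/E_h(U')$, and it tends to one if $r>E_h(U)/E_h(U')$.
\end{corollary}

\begin{proof}
We have $E_h(U')=\QP(U')>0$, because the Choi vector of $U'$ is entangled. For the first claim, distill ebits by Theorem~\ref{thm:cap} and spend them by Theorem~\ref{thm:cost}.

For the second, choose $R<E_h(U')$ and $\theta$ with $rR>E_{h,\theta}(U)$. Put $n'=\lfloor rn\rfloor$ and take an optimal $Z$ in~\eqref{eq:fmax} for $U'^{\ox n'}$. As above, the error $\ve$ obeys
\[
f_{n'}(R)^2-\ve\le2^{\theta(nE_{h,\theta}(U)-n'R)}\to0 ,
\]
while $f_{n'}(R)\to1$.
\end{proof}

\subsection{Examples}\label{sec:ex}

\subsubsection*{The Ising interaction}

\begin{proposition}
Every bipartite Hamiltonian $H$ satisfies $E_h(e^{iH})\le\frac\pi{2\ln2}\|H\|_h$. For $U_\phi=e^{i\phi\sigma_z\ox\sigma_z}$ with $0\le\phi\le\pi/4$,
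\[
\frac\pi4\log(1+\sin2\phi)\le E_h(U_\phi)\le\frac{\pi\phi}{2\ln2}.
\]
In particular, $E_h(U_\phi)/\phi\to\pi/(2\ln2)$ as $\phi\downarrow0$.
\end{proposition}

\begin{proof}
Put $c=\|H\|_h$. Applying Lemma~\ref{lem:haag}(a) to eigenvectors shows that $\|H\|_\infty\le c$. Consider
\[
G(z)=\exp\Big(i\cos^2\frac{\pi z}4\,H-\frac c2\sin\frac{\pi z}2\Big).
\]
For $z=x+it$ in the strip,
\[
\Big|\operatorname{Im}\cos^2\frac{\pi z}4\Big|=\frac12\sin\frac{\pi x}2\,\Big|\sinh\frac{\pi t}2\Big|\le\frac12\re\sin\frac{\pi z}2 ,
\]
so $\|G(z)\|_\infty\le1$. On $x=1$ we have $|\cos^2\frac{\pi z}4|=\frac12\cosh\frac{\pi t}2=\frac12\sin\frac{\pi z}2$. Submultiplicativity then gives $\|G(z)\|_h\le1$ there. Thus $\|G(\theta)\|_{[\theta]}\le1$. Since $G(\theta)=e^{-\pi c\theta/4}e^{iH}+O(\theta^2)$, the upper bounds follow.

For the lower bound, write $\Sigma=\sigma_z\ox\sigma_z$. Bessel's inequality and the Cauchy--Schwarz inequality, applied to~\eqref{eq:h}, give
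\begin{equation}\label{eq:ab}
\big\|\tfrac14(\alpha\I+\beta\Sigma)\big\|_h^*\le\max(|\alpha|,|\beta|).
\end{equation}
With $w=(\pi/4-\phi)z$, define the admissible function
\[
Z(z)=\tfrac14(\I-i\tan w\;\Sigma)\,U_\phi^\dagger=\frac{\cos(w+\phi)\,\I-i\sin(w+\phi)\,\Sigma}{4\cos w}.
\]
It satisfies $\tr Z(z)U_\phi=1$ and $\|Z(it)\|_1=1$. By~\eqref{eq:ab},
\[
\big(\|Z(1+it)\|_h^*\big)^{-2}\ge1+\frac{\sin2\phi}{\cosh((\pi/2-2\phi)t)}\ge(1+\sin2\phi)^{1/\cosh(\pi t/2)} .
\]
Apply Lemma~\ref{lem:interp}(c) to the dual norms and let $\theta\downarrow0$. This gives
\[
E_h(U_\phi)\ge\log(1+\sin2\phi)\int_{\mathbb R}\frac{\pi\,dt}{4\cosh^3(\pi t/2)}=\frac\pi4\log(1+\sin2\phi).\qedhere
\]
\end{proof}

Equation~\eqref{eq:ab} also shows that $\|U_\phi\|_h=\cos\phi+\sin\phi$. So the bound of~\cite{BDW,FF} is $\log(1+\sin2\phi)$, with slope $2/\ln2$ at zero. On the other hand, $Q^\leftrightarrow(U_\phi)\le1.9123\,\phi$ by~\cite{BHLS,CLVV}. For small $\phi>0$, PPT assistance therefore strictly increases the capacity of this two-qubit gate. Since the LOCC cost is at least the PPT cost, the gate is also irreversible under LOCC.

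\subsubsection*{Projective planes}

Let Alice hold a point $x$ and Bob a line $y$ of the projective plane of prime order $p$, so that $d=p^2+p+1$. Put $\Pi=\sum_{x\in y}\proj{xy}$ and $U=\I-2\Pi$.

\begin{proposition}
For this gate, $Q^\leftrightarrow(U)<8$ and $\QP(U)\ge\log p$.
\end{proposition}

\begin{proof}
Let $z_{xy}=(p+1)/d-[x\in y]$ and $Z=\sum z_{xy}\proj{xy}$. Then $\tr ZU=\|Z\|_1=2p^2(p+1)$. The matrix $(z_{xy})$ has operator norm $\sqrt p$, so~\eqref{eq:h} and Cauchy--Schwarz give $\|Z\|_h^*\le d\sqrt p$. Hence $\|Z\|_1/\|Z\|_h^*\ge\sqrt p$. By~\eqref{eq:holder}, $E_h(U)\ge\log p$.

For LOCC we use the usual fourth-moment estimate for patterns without $4$-cycles (cf.~\cite{Har}). View a vector $\xi$, with any ancillas, as a block matrix $(\xi_{xy})$. Two points lie on only one line. So only terms with $x=x'$ or $y=y'$ occur in the expansion of $\|\Pi\xi\|_{(4)}^4$, and
\[
\|\Pi\xi\|_{(4)}^4\le\sum_x\tr\Big(\sum_y\xi_{xy}\xi_{xy}^\dagger\Big)^2+\sum_y\tr\Big(\sum_x\xi_{xy}^\dagger\xi_{xy}\Big)^2\le2\|\xi\|_{(4)}^4 .
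\]
By duality, $\|U\xi\|_{(4/3)}\le c\|\xi\|_{(4/3)}$ with $c=1+2^{5/4}<4$.

Refine an LOCC protocol into unnormalized pure branches $\xi_j$, keeping discarded systems as local ancillas. The quantity $\|\xi_j\|_{(4/3)}^2$ is the Schatten $2/3$ quasi-norm of either marginal, and this quasi-norm is superadditive on positive operators. So local instruments do not increase $\sum_j\|\xi_j\|_{(4/3)}^2$. After $n$ uses of $U$, this sum is at most $c^{2n}$. H\"older's inequality then bounds the fidelity with $\Phi_k$ by $c^{2n}k^{-1/2}$. Thus $Q^\leftrightarrow(U)\le4\log c<8$.
\end{proof}

\subsection{Some detailed proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Take $X_0,Y_0$ and the ancilla $Q_0$ from Lemma~\ref{lem:haag}(c). View the two vectors as matrices $\widehat X:Q_0\to A_1B_1$ and $\widehat Y:Q_0\to A_2B_2$. Then $Z=\widehat X\widehat Y^\dagger$, and $\widehat X$ is injective.

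The polar decomposition gives $Z=\rho\widetilde U^\dagger$, with $\rho$ a state and $\widetilde U$ an isometry. Since $\ran\rho\subseteq\ran\widehat X$, we can write $\rho=\widehat XB^{\mathsf T}\widehat X^\dagger$ with $B\ge0$. Cancelling $\widehat X$ gives $\widehat Y=\widetilde U\widehat XB^{\mathsf T}$. In terms of vectors,
\[
Y_0=(\widetilde U\ox B)X_0,\qquad\tr_{Q_0}\big[B\proj{X_0}\big]=\rho .
\]

It remains to replace $B$ by a projector. Let $\lambda=\|B\|_\infty$. For $1\le i,j\le N$, let $P_{ij}$ be the spectral projector of $B$ onto $(\lambda u_{ij},\infty)$, where the $u_{ij}$ are independent and uniform on $[0,1]$. Then $\mathbb EP_{ij}=B/\lambda$. Give each party an $N$-dimensional register in the uniform superposition $\ket+$, and set
\[
X=X_0\ox\ket+\ket+,\qquad P=\sum_{ij}P_{ij}\ox\proj{ij}.
\]
By the law of large numbers, the $A_1B_1$ marginal of $PX$ tends in probability to $\rho/\lambda$ as $N\to\infty$. Hence $q\to1/\lambda$ and $\bra\eta U\ket\psi\to\tr\rho\widetilde U^\dagger U=\tr ZU$. Moreover,
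\[
\sqrt q\,\eta=\lambda^{-1}Y_0\ox\ket+\ket++\Xi,\qquad\Xi=\frac1N\sum_{ij}\Xi_{ij}\ox\ket{ij},
\]
where the $\Xi_{ij}$ are independent, have mean zero, and have Euclidean norm at most one.

View the $\Xi_{ij}$ as matrices across the Alice--Bob cut. The expectation of $\tr\,\Xi_{ij}\Xi_{i'j}^\dagger\Xi_{i'j'}\Xi_{ij'}^\dagger$ vanishes unless $i=i'$ or $j=j'$. So $\mathbb E\|\Xi\|_{(4)}^4\le2/N$. It follows that $\|\eta\|_{(\infty)}^2/q\le s^2+o(1)$ in probability. For large $N$, some realization has both required properties.
\end{proof}

The proof of Proposition~\ref{prop:hide} needs two lemmas. The first converts $P$ into a condition on a pair of local classical labels. It is a coherent form of Vaidman's instantaneous nonlocal measurement~\cite{Vaidman}.

\begin{lemma}[Localization]\label{lem:loc}
Let $P$ be a projector on a bipartite system $Q$. There is $m_0$ such that for every positive multiple $m$ of $m_0$ the following exist:
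\begin{itemize}
\item local operators $a,b$ with $\|a\|_\infty\|b\|_\infty\le\sqrt2$, whose outputs include registers with bases $\{\ket x\}$ and $\{\ket y\}$ respectively;
\item a set $\sE$ of pairs $(x,y)$, with projector $\Pi_\sE=\sum_{(x,y)\in\sE}\proj{xy}$.
\end{itemize}
The map $J:\xi\mapsto(a\ox b)(\xi\ox\Phi_m)$ is an isometry on $Q$, and $\Pi_\sE J=JP$.
\end{lemma}

\begin{proof}
Let $t=\dim Q$, and let $D$ be a unitary that diagonalizes $P$. We describe a protocol with shared maximally entangled pairs and no communication. Let $x$ and $y$ denote Alice's and Bob's current records.

First Alice teleports her part of the input $\xi$ to Bob, keeping the Bell outcome. Bob then holds $\Theta(x,y)\xi$, for a unitary $\Theta(x,y)$ determined by the records. Each round starts from a situation of this form and uses two fresh $t$-dimensional pairs for every possible value $y'$ of Bob's record.

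Bob teleports the system through the first pair labelled $y$. For every label $y'$, Alice applies $D\Theta(x,y')^\dagger$ to her half of the first pair and teleports it through the second pair. Bob's half of the second pair labelled $y$ now holds
\[
\sigma_AD\,\Theta(x,y)^\dagger\sigma_B\,\Theta(x,y)\,\xi ,
\]
where $\sigma_A,\sigma_B$ are Weyl operators fixed by the new outcomes. With probability $t^{-2}$, independently of $\xi$, Bob finds $\sigma_B=\I$. He then measures in the computational basis and stops. In this case the two records determine the outcome of the measurement $\{P,\I-P\}$ on $\xi$. Otherwise the next round begins. Alice carries out every round regardless.

After $t^2$ rounds, Bob has stopped with a probability $\mu\ge1/2$ that does not depend on $\xi$. The pairs together form $\Phi_{m_0}$, and unused pairs may be added. Let $\{E_x\}$ and $\{F_y\}$ be the POVMs of the final records, and set
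\[
a=\sum_x\ket x\ox\sqrt{E_x},\qquad b=\mu^{-1/2}\sum_{y:\ \text{stopped}}\ket y\ox\sqrt{F_y}.
\]
Let $\sE$ consist of the pairs of records that indicate the outcome $P$. Then $J^\dagger J=\I$ and $J^\dagger\Pi_\sE J=P$. Hence $\Pi_\sE J(\I-P)=0$ and $(\I-\Pi_\sE)JP=0$, as claimed.
\end{proof}

The second lemma attaches a shield to the labels. Controlled unitaries on a shield are the ``twisting'' operations of~\cite{HHHO}. Here we twist the \emph{partial transpose}, and we arrange that the effect on the state itself is a twisting on $\sE$ and almost complete dephasing elsewhere.

\begin{lemma}[Two-sided twisting]\label{lem:twist}
Let $\sE$ be a set of pairs from two finite alphabets, and let $\nu>0$. There are a bipartite system $S$ and unitaries $W_{xy}$ on $S$ such that the operators
\[
O_{kk'}\equiv\big(W_{xy'}W_{x'y}^\dagger\big)^\G,\qquad k=(x,y),\quad k'=(x',y'),
\]
have the following properties.
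\begin{enumerate}
\item[(a)] $O_{kk}=\I$ and $O_{k'k}=O_{kk'}^\dagger$.
\item[(b)] There are unitaries $V_k$ with $O_{kk'}=V_kV_{k'}^\dagger$ for all $k,k'\in\sE$.
\item[(c)] If $k\ne k'$ are not both in $\sE$, then $|O_{kk'}|$ is separable and $\tr|O_{kk'}|\le\nu|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (a) holds for any unitaries.

\emph{Step One: binary alphabets and $\sE=\{00,01,10\}$.} For $g\in GL_2(\mathbb F_7)$, let $[g]$ be the permutation $\ket v\mapsto\ket{gv}$ of the basis of $\mathbb C^7\ox\mathbb C^7$. Put $w_{00}=\I$ and $w_{xy}=[g_{xy}]$ otherwise, where
\[
g_{10}=\begin{pmatrix}1&3\\4&4\end{pmatrix},\qquad
g_{01}=\begin{pmatrix}4&4\\3&1\end{pmatrix},\qquad
g_{11}=\begin{pmatrix}3&1\\1&3\end{pmatrix}.
\]
Let $o_{kk'}$ be the operators formed from the $w_{xy}$ as in the statement.

Partial transposition sends $\ket{i'j'}\bra{ij}$ to $\ket{i'j}\bra{ij'}$. Solving for $(i',j)$ in terms of $(i,j')$ gives
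\[
[g]^\G=\Big[\delta^{-1}\begin{pmatrix}\det g&\beta\\-\gamma&1\end{pmatrix}\Big]
\qquad\text{for }g=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}\text{ with }\alpha\delta\ne0 .
\]
So $w_{10}^\G$, $w_{01}^\G$ and $w_{11}^\G$ are the permutations given, in this order, by the three matrices in the identity
\[
\begin{pmatrix}5&6\\6&2\end{pmatrix}\begin{pmatrix}6&4\\4&1\end{pmatrix}=\begin{pmatrix}5&5\\2&5\end{pmatrix}\pmod 7 .
\]
We have $o_{10,00}=w_{10}^\G$, $o_{00,01}=w_{01}^\G$ and $o_{10,01}=w_{11}^\G$. Thus (b) holds with $v_{00}=\I$, $v_{10}=w_{10}^\G$ and $v_{01}=(w_{01}^\G)^\dagger$.

Next consider the pairwise linearly independent row vectors $u_1=(1,3)$, $u_2=(4,4)$ and $u_3=(3,1)$. The rows of $g_{10}$, $g_{01}$ and $g_{11}$ are $(u_1,u_2)$, $(u_2,u_3)$ and $(u_3,u_1)$. With sums over $v\in\mathbb F_7^2$,
\begin{align*}
o_{11,00}&=(w_{10}w_{01}^\dagger)^\G=\textstyle\sum_v\ket{u_1v,u_3v}\bra{u_2v,u_2v},\\
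o_{11,10}&=(w_{10}w_{11}^\dagger)^\G=\textstyle\sum_v\ket{u_1v,u_1v}\bra{u_3v,u_2v},\\
o_{11,01}&=(w_{11}w_{01}^\dagger)^\G=\textstyle\sum_v\ket{u_3v,u_3v}\bra{u_2v,u_1v}.
\end{align*}
Up to an adjoint and a change of summation variable, each has the form $T=\sum_v\ket{uv,uv}\bra v$ with a row vector $u\ne0$. Both $TT^\dagger$ and $T^\dagger T$ are $7$ times a projector of rank $7$. The first is diagonal in the computational basis. The second is a sum of translations, so it is diagonal in the product Fourier basis. Hence $|T|$ and $|T^\dagger|$ are separable, with trace $7^{-1/2}\cdot49$.

\emph{Step Two: general $\sE$.} For each $e=(x_e,y_e)\notin\sE$, define the bits $e(x)=[x=x_e]$ and $e(y)=[y=y_e]$. Put
\[
W_{xy}=\bigotimes_{e\notin\sE}w_{e(x)e(y)}^{\ox r},\qquad\text{so that}\qquad
O_{kk'}=\bigotimes_{e\notin\sE}o_{e(x)e(y),\,e(x')e(y')}^{\ox r}.
\]
If $k,k'\in\sE$, the index $11$ never occurs, and (b) follows from Step One. In case (c), one of $k,k'$ equals some $e\notin\sE$ and the other does not. The factor for this $e$ has exactly one index equal to $11$. Every factor has separable modulus with normalized trace at most one. So $\tr|O_{kk'}|\le7^{-r/2}|S|$, and we take $r$ large.
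\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Take $m$, $J$ and $\sE$ from Lemma~\ref{lem:loc}. With these fixed, take $S$ and the unitaries from Lemma~\ref{lem:twist}; we choose $\nu$ last. Write $\Pi_k=\proj{xy}$ and $W=\sum_k\Pi_k\ox W_k$. Define the trace-preserving map
\begin{equation}\label{eq:T}
\cT(O)\equiv\frac1{|S|}\big[W(O^\G\ox\I_S)W^\dagger\big]^\G=\frac1{|S|}\sum_{k,k'}\Pi_kO\,\Pi_{k'}\ox O_{kk'} .
\end{equation}
The second equality holds because $(\Pi_{xy'}O^\G\Pi_{x'y})^\G=\Pi_{xy}O\,\Pi_{x'y'}$.

Since $J$ maps $\ran P$ into $\ran\Pi_\sE$, the operator $V=\sum_{k\in\sE}\Pi_kJ\ox V_k$ is an isometry on $\ran P\ox S$. By Lemma~\ref{lem:twist}(b),
\begin{equation}\label{eq:VT}
\cV(\proj\xi)=|S|\,\cT(\proj{J\xi})\qquad\text{for }\xi\in C\ox\ran P .
\end{equation}

\emph{Item 1.} By~\eqref{eq:VT} and the first form of~\eqref{eq:T}, the operator $\cV(\proj\xi)^\G$ is unitarily equivalent to $\proj{J\xi}^\G\ox\I_S$. By~\eqref{eq:schmidt}, its norm is $\|J\xi\|_{(\infty)}^2\le2\|\xi\|_{(\infty)}^2/m$.

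\emph{Item 2.} Let $\zeta=\proj{JX}$, and let $\rho=\cV(\proj\psi)/|S|$ be the target state. Define
\[
\cD(O)=\frac1{|S|}\sum_{k\notin\sE}\Pi_kO\,\Pi_k\ox\I_S .
\]
Let $\Delta$ be the part of the sum in~\eqref{eq:T} that runs over the pairs in Lemma~\ref{lem:twist}(c). Then $\cT-\cD-\Delta$ is CP by Lemma~\ref{lem:twist}(b). Since $\Pi_\sE JX=\sqrt q\,J\psi$, we have
\begin{equation}\label{eq:split}
(\cT-\cD)(\zeta)=q\rho+\Delta(\zeta).
\end{equation}

We control $\Delta$ by the separable operator $N=\I\ox\sum|O_{kk'}|/|S|$, where the sum runs over the same ordered pairs. For $O\ge0$, the block matrices
\[
\begin{pmatrix}\Pi_kO\Pi_k&\Pi_kO\Pi_{k'}\\\Pi_{k'}O\Pi_k&\Pi_{k'}O\Pi_{k'}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}|O_{k'k}|&O_{kk'}\\O_{k'k}&|O_{kk'}|\end{pmatrix}
\]
are positive semidefinite, and so is their blockwise tensor product. Summing over the pairs gives
\begin{equation}\label{eq:N}
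\Delta(O)+N\ge0\qquad\text{for }0\le O\le\I .
\end{equation}
The trace $\tau=\tr N$ tends to zero with $\nu$, since all systems other than $S$ are fixed.

Let $\Omega=\sqrt{\zeta_A}\ox\sqrt{\zeta_B}$, where $\zeta_A$ and $\zeta_B$ are Alice's and Bob's marginals. Then $0\le\Omega\le\I$ and $\Omega^\G=|\zeta^\G|$. Because $X$ is a product vector, $\tr\Omega=\|JX\|_{(1)}^2\le2m$. Put
\[
\tilde\rho=(\cT-\cD)(\zeta)+N,\qquad\tilde\sigma=(\cT+\cD)(\Omega)+N .
\]
By~\eqref{eq:split} and~\eqref{eq:N}, $\tilde\rho\ge q\rho$ and $\tilde\sigma\ge0$. As $\Delta(\zeta)$ is traceless, $\tr\tilde\rho=q+\tau$. Also $\tr\tilde\sigma\le4m+\tau$. The maps $\cT^\G$ and $\cD^\G$ are CP, so
\[
\tilde\sigma^\G\pm\tilde\rho^\G=\cT^\G(\Omega^\G\pm\zeta^\G)+\cD^\G(\Omega^\G\mp\zeta^\G)+(1\pm1)N^\G\ge0 .
\]

Let $\rho'$ and $\sigma$ be the normalizations of $\tilde\rho$ and $\tilde\sigma$. Since $(4m+\tau)/(q+\tau)\le4m/q$, we get $(4m/q)\sigma^\G\pm\rho'^\G\ge0$. By Lemma~\ref{lem:ppt}(a), a PPT channel prepares $\rho'$ from $\Phi_L$ whenever $L\ge5m/q$. Finally, $\rho'$ is within trace distance $\tau/q$ of $\rho$, and this is at most $\ve$ for small $\nu$.
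\end{proof}

\section{Conclusions}

Under PPT operations, a noiseless bipartite interaction is asymptotically equivalent to a definite number of ebits. That number has a single-letter formula which extends the entropy of entanglement from pure states to gates. For unitaries it meets the criteria of~\cite{FF} and is also tight.

Our results concern isometric channels only. The capacity of a noisy bidirectional channel includes the PPT distillable entanglement of mixed states as a special case, and we do not determine it. We also leave open whether the LOCC cost of a gate can exceed $E_h$. Finally, our protocol uses very large ancillas and shields, and it would be useful to know how small they can be made.

\appendix
\section{Technical lemmas}\label{app}

The facts in this appendix are standard. We include short proofs of the last two lemmas to fix conventions and constants.

\begin{lemma}[{\cite[Theorem 4.1.2, Lemma 4.3.2, Corollary 4.5.2]{BL}}]\label{lem:interp}
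Let $n_0,n_1$ be norms on a finite-dimensional complex space, and let $n_\theta$ be their complex interpolation norm.
\begin{enumerate}
\item[(a)] $n_\theta(x)\le n_0(x)^{1-\theta}n_1(x)^\theta$.
\item[(b)] The dual of $n_\theta$ is the interpolation norm of the duals of $n_0$ and $n_1$.
\item[(c)] For admissible $G$, the number $\log n_\theta(G(\theta))$ is at most the average of $\log n_0(G(it))$ and $\log n_1(G(1+it))$ under the harmonic measure of the strip at $\theta$. On $\re z=1$ this measure has mass $\theta$ and density $\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}$.
\end{enumerate}
\end{lemma}

In~\cite{BL} the functions are also required to vanish at infinity. Multiplying by $e^{\delta(z-\theta)^2}$ and letting $\delta\downarrow0$ shows that this makes no difference.

\begin{lemma}[{Haagerup norm, cf.~\cite[Chapter 5]{PisierBook}}]\label{lem:haag}
Let $K:A_1B_1\to A_2B_2$.
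\begin{enumerate}
\item[(a)] The norm $\|\cdot\|_h$ is submultiplicative under composition and tensor products. For vectors with any local ancillas, $\|K\xi\|_{(1)}\le\|K\|_h\|\xi\|_{(1)}$ and $\|K\xi\|_{(\infty)}\le\|K^\dagger\|_h\|\xi\|_{(\infty)}$. Also $\|K\|_h\le d\|K\|_\infty$ and $\|K\|_\infty\le d\|K\|_h$.
\item[(b)] If $\kappa\ge\|K\|_h^2$, then $\|\Ad_K^\G\|_\diamond\le\kappa$, and there is a product $\cL$ of local channels such that $\kappa\cL^\G\pm\Ad_K^\G$ is CP.
\item[(c)] $\|Z\|_h^*\le s$ if and only if $\tr ZK=\bra YK\ket X$ for all $K$, for some bipartite ancilla, some product unit vector $X$, and some $Y$ with $\|Y\|_{(\infty)}\le s$. The ancilla marginal of $X$ can be taken to have full rank.
\item[(d)] The condition $\|K\|_h\le y$ has a semidefinite representation with blocks of size at most $2d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Submultiplicativity follows by multiplying decompositions. The first vector inequality holds for product vectors by Cauchy--Schwarz, and in general by the Schmidt decomposition. The second is its dual. The decomposition $K=\sum\ket i\bra j\ox K_{ij}$ gives $\|K\|_h\le d\|K\|_\infty$. For a unit vector $\xi\in A_1B_1$ we have $\|K\xi\|\le\|K\xi\|_{(1)}\le\sqrt d\,\|K\|_h$.

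(b) Choose a decomposition with $\sum a_i^\dagger a_i\le\sqrt\kappa\,\I$ and $\sum b_i^\dagger b_i\le\sqrt\kappa\,\I$. Put $C=\sum_{ij}\ket{ij}\ox a_i\ox\bar b_j$, and let $\mathsf F$ swap the two index registers. Then $\Ad_K^\G(O)$ is the partial trace of $\mathsf F\,COC^\dagger$ over those registers, and $C^\dagger C\le\kappa\I$. This gives the norm bound. Since $\I\pm\mathsf F\ge0$, the maps $\sum_{ij}\Ad_{a_i\ox b_j}^\G\pm\Ad_K^\G$ are CP. Complete the families $\{\kappa^{-1/4}a_i\}$ and $\{\kappa^{-1/4}b_j\}$ to channels to obtain $\cL$.

(c) Sufficiency follows from (a). For necessity, take $s=1$. For every finite family $(a_i,b_i)$, the affine function
\[
(\sigma_A,\sigma_B)\mapsto\sum_i\big[\tr\sigma_Aa_i^\dagger a_i+\tr\sigma_Bb_i^\dagger b_i-2\re\tr Z(a_i\ox b_i)\big]
\]
has a nonnegative maximum over pairs of states. These functions form a convex cone, so by the minimax theorem one pair makes all of them nonnegative. Let $\alpha,\beta$ be minimal purifications of this pair. Rescaling $a$ and $b$ gives $|\tr Z(a\ox b)|\le\|a\alpha\|\,\|b\beta\|$. So $(a\alpha,b\beta)\mapsto\tr Z(a\ox b)$ is a well-defined bilinear form of norm at most one. It is represented by a vector $Y$ with $\|Y\|_{(\infty)}\le1$. Take $X=\alpha\ox\beta$.

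(d) The realignment $K^{\mathsf R}=\sum_i\operatorname{vec}(a_i)\operatorname{vec}(b_i)^{\mathsf T}$ is a linear function of $K$. Decomposing a positive block matrix into rank-one terms shows that $\|K\|_h\le y$ if and only if there are $P_A,P_B$ with
\[
\begin{pmatrix}P_A&K^{\mathsf R}\\(K^{\mathsf R})^\dagger&P_B\end{pmatrix}\ge0,\qquad\tr_{A_2}P_A\le y\I,\qquad\tr_{B_2}P_B\le y\I .\qedhere
\]
\end{proof}

\begin{lemma}[Two PPT channels, cf.~\cite{Rains,APE,GS}]\label{lem:ppt}\leavevmode
\begin{enumerate}
\item[(a)] Let $L\ge2$, and let $\cN,\cM$ be bipartite channels, possibly with trivial input, such that $(L-1)\cM^\G\pm\cN^\G$ is CP. Then a PPT channel implements $\cN$ from $\Phi_L$.
\item[(b)] Let $M_1,M_2$ be mutually orthogonal projectors with $\|M_j^\G\|_\infty\le1/(4L_j)$, for integers $L_j\ge1$. Then a PPT channel maps every state $\rho$ supported on $M_1+M_2$ to $\sum_j\tr[M_j\rho]\,\proj{jj}\ox\Phi_{L_j}$.
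\end{enumerate}
\end{lemma}

\begin{proof}
We use $\Phi_L^\G=(P_+-P_-)/L$, where $P_\pm$ are the symmetric and antisymmetric projectors.

(a) Measure $\{\Phi_L,\I-\Phi_L\}$ on the resource and apply $\cN$ or $\cM$ accordingly. The partially transposed map measures $\{P_\pm\}$ and applies $((L\mp1)\cM^\G\pm\cN^\G)/L$. It is therefore CP.

(b) Put $M_0=\I-M_1-M_2$, so that $M_0^\G\ge\I/2$. Use the channel
\[
O\mapsto\sum_{j=1}^2\proj{jj}\ox\Big(\tr[M_jO]\,\Phi_{L_j}+\tr[M_0O]\,\frac\I{2L_j^2}\Big).
\]
Its partial transpose outputs $\proj{jj}\ox P_\pm$ with weight given by the effect $M_0^\G/(2L_j^2)\pm M_j^\G/L_j$. These effects are positive semidefinite.
\end{proof}

\end{document}
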